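# Empirical Loss Minimization Can Fail Multicalibration at Every Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is multicalibrated if no auditor from a given class can correlate with its errors. Błasiok, Gopalan, Hu, Kalai and Nakkiran proved that ReLU networks minimizing the population squared loss are multicalibrated against $k$-node networks, except at boundedly many *unlucky* sizes.

We determine how much of this guarantee survives when the loss is minimized on $m$ examples in $\mathbb R^d$. For $k^2d\ll m\le d^4/k$, the worst-case multicalibration error at the best network size is $\Theta((k^2d/m)^{1/6})$. Our main result is the lower bound. We construct a distribution on which, with probability $0.99$, all sizes are unlucky at once: every approximate empirical minimizer of every size has error at least of this order, even after any monotone recalibration. Thus loss minimization needs on the order of $k^2d/\gamma^6$ examples to reach error $\gamma$, whereas $\widetilde O(k^2d/\gamma^2)$ suffice for other learners. The lower bound also holds for the cross-entropy loss.

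## 1 Introduction

Let $\mathcal D$ be an unknown distribution over pairs $(x,y)\in\mathbb R^d\times\{0,1\}$. A learner sees $m$ independent examples from $\mathcal D$ and outputs a predictor $f:\mathbb R^d\to[0,1]$. A common recipe is to fit neural networks of several sizes by minimizing the training loss, and to keep the one that does best on held-out data. Its predictions may then be adjusted by temperature scaling or isotonic regression.

This recipe never looks at subpopulations. Multicalibration is a guarantee that the predictions are nevertheless reliable on every subpopulation that a class of auditors can describe.

**Definition 1.1** (Multicalibration; Hébert-Johnson et al., 2018; Kim et al., 2022). Let $\mathsf{NN}_k^*$ be the class of functions $c:\mathbb R^d\times[0,1]\to[-1,1]$ computed by ReLU networks with $k$ nodes. The *multicalibration error* of a predictor $f$ is
$$\mathrm{MCE}_k(f)=\sup_{c\in \mathsf{NN}_k^*}\Big|\mathbb E_{(x,y)\sim\mathcal D}\big[c(x,f(x))\,(y-f(x))\big]\Big|.$$

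### 1.1 Loss Minimization and Multicalibration from Samples

Let $\mathsf{NN}_n$ be the class of predictors computed by $n$-node ReLU networks. Błasiok et al. (2024) showed that minimizing the *population* squared loss over $\mathsf{NN}_n$ gives error at most $\gamma$, unless $n$ is one of $O(k/\gamma^2)$ unlucky sizes. They also showed that a penalty on the size avoids these exceptions.

For finite training sets, they noted that the theorem can be combined with generalization bounds. They did not pursue this, because such bounds often appear too loose. There are two reasons to hope for something better than the generic argument. It controls all networks of a given size, while only the minimizers matter. It also commits to a range of sizes in advance, while a learner may pick the size after seeing the data. This leads to our question.

**Question 1: If the network size is tuned perfectly, how many examples does loss minimization need in order to yield multicalibration?**

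Earlier work gives the following information.

- With unlimited data, some size $O(k/\gamma^2)$ works. This order is necessary for juntas (Błasiok et al., 2024).
- For a fixed class of predictors, uniform convergence transfers multicalibration from the sample to the population (Shabat et al., 2020).
- For a finite auditor class $\mathcal C$, a dedicated algorithm needs only $\widetilde O(\log|\mathcal C|/\gamma^2)$ examples (Noarov and Roth, 2026).

These results leave open whether a well-chosen size lets plain loss minimization match the dedicated algorithms.

### 1.2 Our Contribution: Every Size Can Be Unlucky

Write $\widehat L(f)$ for the mean of $(y-f(x))^2$ over the sample. We call $f\in\mathsf{NN}_n$ an *$\varepsilon$-minimizer of size $n$* if $\widehat L(f)\le\inf_{f'\in\mathsf{NN}_n}\widehat L(f')+\varepsilon$. Throughout the paper,
$$\gamma_*=\left(\frac{k^2d}{m}\right)^{1/6}.$$

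**Theorem 1.2.** *There are absolute constants $C_0>1$ and $c_0>0$ with the following property. Let $k\ge4$ and $C_0k^2d\le m\le d^4/k$. Then there is a distribution $\mathcal D$ such that, with probability at least $0.99$ over a sample of size $m$,*
$$\mathrm{MCE}_k(\kappa\circ f)\ \ge\ c_0\gamma_*$$
*for every size $n\ge0$, every $(c_0\gamma_*^2)$-minimizer $f$ of size $n$, and every nondecreasing $\kappa:[0,1]\to[0,1]$.*

Taking $\kappa$ to be the identity gives the statement for $f$ itself. Since one event covers all $n$, $f$ and $\kappa$, all three may be chosen with full knowledge of $\mathcal D$. In particular, the theorem applies to any penalty on the size, to validation and to any tie-breaking rule. It also applies after temperature scaling or isotonic regression.

**Proof Sketch.** Let $D\approx k/\gamma_*^2$. We make networks with at most $D+2$ nodes underfit, and make all larger minimizers overfit.

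On most of the distribution, the label is a deterministic function of $D+2$ real coordinates. A network with $n$ nodes sees at most $n$ linear forms of its input. If it misses about $k$ directions, an auditor can use them to obtain correlation $\Omega(\sqrt{k/D})$. The rest of the distribution is a table of about $D^2d$ points with noisy labels. A network with $D$ nodes can store one bit about each of these points, and fitting the noise causes error $\Omega(\sqrt{D^2d/m})$. Both errors are of order $\gamma_*$.

The difficulty is to leave no size between the two regimes. Fitting the noise lowers the training loss only slightly. If it cost even one extra node, there might be a size at which the minimizer has learned the signal but not the noise. We close this gap in two steps.

First, we show that memorization costs *no* extra nodes. The nodes that compute the signal can run a second network on the table at a much smaller scale, so $D+3$ nodes do both jobs. Second, we place most of the mass on three thin slabs around the decision boundary. These force every minimizer that is too small by between $1$ and $k-1$ nodes to make a large error that an auditor can detect.

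### 1.3 A Matching Upper Bound

The generic argument attains the rate in Theorem 1.2. In this range it is therefore tight in $k$, $d$ and $m$, up to a constant factor.

**Theorem 1.3.** *Let $k,d,m$ be as in Theorem 1.2, and let $n_0=\lceil k/\gamma_*^2\rceil$. For every distribution, the following hold with probability at least $0.99$.*

1. *For at least $90\%$ of the sizes $n\in\{1,\dots,n_0\}$, every $\gamma_*^2$-minimizer $f$ of size $n$ has $\mathrm{MCE}_k(f)=O(\gamma_*)$.*
2. *If $n$ and $f\in\mathsf{NN}_n$ minimize $\widehat L(f)+n/n_0$ to within $\gamma_*^2$, then $\mathrm{MCE}_k(f)=O(\gamma_*)$.*

Hence, for small $\gamma$ and $d\gg k/\gamma^2$, the worst-case error of perfectly tuned loss minimization reaches $\gamma$ at $m=\Theta(k^2d/\gamma^6)$. Proposition 3.1 shows that known algorithms do polynomially better against the same auditors.

| Method | Output | Examples for error $\gamma$ |
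|---|---|---|
| Loss minimization at the best size | network | $\Theta(k^2d/\gamma^6)$ |
| Boosting (Hébert-Johnson et al., 2018) | network of size $O(k/\gamma^2)$ | $\widetilde O(k^2d/\gamma^4)$ |
| Noarov and Roth (2026), run on a cover | deterministic predictor | $\widetilde O(k^2d/\gamma^2)$ |

### 1.4 Related Work

The closest work is that of Błasiok et al. (2024). Their lower bound concerns juntas and the population loss, and it exhibits finitely many unlucky sizes. Our Lemma 4.2 adapts their majority example, with missing directions in place of missing coordinates.

Collina et al. (2026) and Noarov and Roth (2026) determine the minimax sample complexity of multicalibration over all learners. Okoroafor (2026) studies learners with access to an empirical risk minimization oracle. In our setting the minimizer is itself the output, and the lower bound is far above the minimax rate.

Liu et al. (2019) relate group calibration to excess risk over the Bayes predictor. Miscalibration of fitted models was documented for neural networks by Guo et al. (2017), and analyzed for logistic regression by Bai et al. (2021). Hansen et al. (2024) found experimentally that ordinary training and recalibration often give good multicalibration. Theorem 1.2 limits what can be proved in that direction without assumptions on the distribution.

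Our memorizing network uses bit extraction, due to Bartlett et al. (1998) and refined by Bartlett et al. (2019). We claim no novelty for that component. What our proof needs in addition is to run it inside nodes that are all required for another task.

### 1.5 Paper Organization

Section 2 fixes the model and collects three basic lemmas. Section 3 proves the upper bounds, and Section 4 proves Theorem 1.2. Section 5 discusses limitations. Appendix A contains a Gaussian computation, and Appendix B treats the cross-entropy loss.

## 2 Preliminaries

We use the network model of Błasiok et al. (2024), with domain $\mathbb R^d$. A network is a sequence of nodes. Each node applies $\mathsf{ReLU}(t)=\max(t,0)$ to an affine function of the input and of the earlier nodes. The last node is the output, and the weights are arbitrary reals.

Members of $\mathsf{NN}_n$ take values in $[0,1]$ on the whole domain, and $\mathsf{NN}_0=\{0\}$. The output node of an auditor may omit the ReLU. Both families grow with the number of nodes. The projection onto $[0,1]$,
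$$\mathrm{clip}(t)=\mathsf{ReLU}(1-\mathsf{ReLU}(1-t)),$$
costs two nodes. We write $L(f)=\mathbb E[(y-f(x))^2]$.

A function $h$ on $\mathbb R^d$ has *rank at most $r$* if $h(x)$ depends only on $Wx$ for some linear map $W:\mathbb R^d\to\mathbb R^r$. Post-processing does not increase the rank.

**Lemma 2.1** (Rank). *A network with $n$ nodes has rank at most $n$. If $n\ge1$ and $f\in\mathsf{NN}_n$, then $f$ has rank at most $n-1$.*

*Proof.* Let $w_1,\dots,w_n$ be the weight vectors that the nodes apply to $x$. The output depends only on the numbers $w_i\cdot x$, which proves the first claim.

Now let $v$ be orthogonal to $w_1,\dots,w_{n-1}$. Then $f(tv)=\mathsf{ReLU}(\beta+t\,w_n\cdot v)$ for a constant $\beta$. Since $f$ is bounded, $w_n\cdot v=0$. So $w_n$ lies in the span of the other vectors. ∎

The next lemma lets an auditor restrict attention to one part of the distribution.

**Lemma 2.2** (Local auditors). *Suppose that an input coordinate $e$ lies in $\{0,1\}$ almost surely. Let $A(x,v)$ be an affine function of $(x,v)$ and of the nodes of a network with at most $k-2$ nodes. For every predictor $h$, both*
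$$\big|\mathbb E[e\cdot\mathrm{clip}(A(x,h(x)))\,(y-h(x))]\big|\quad\text{and}\quad\big|\mathbb E[e\cdot\mathbf 1[A(x,h(x))>0]\,(y-h(x))]\big|$$
*are at most $\mathrm{MCE}_k(h)$.*

*Proof.* The function $\mathrm{clip}(A-M(1-e))$ belongs to $\mathsf{NN}_k^*$. Letting $M\to\infty$ gives the first bound by dominated convergence. For the second, apply the first to $MA$ and again let $M\to\infty$. ∎

**Lemma 2.3** (Uniform convergence). *Let $n\ge k$. With probability at least $0.999$, the sample means of $(y-f(x))^2$ and $c(x,f(x))(y-f(x))$ are within $O(\sqrt{n^2(n+d)/m})$ of their expectations, for all $f\in\mathsf{NN}_n$ and $c\in\mathsf{NN}_k^*$.*

*For one fixed $f$, the deviation is $O(\sqrt{(k^2(k+d)+\log(1/\delta))/m})$ for all $c$, with probability at least $1-\delta$.*

*Proof.* Networks with $W$ parameters and $U$ nodes have pseudodimension $O(WU)$ (Bartlett et al., 2019). So the functions $f(x)$ and $c(x,f(x))$ form classes of pseudodimension at most $V=O(n^2(n+d))$. For fixed $f$ we may take $V=O(k^2(k+d))$.

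A bounded class of pseudodimension $V$ has $L_2$ covering numbers $(2/\eta)^{O(V)}$ at scale $\eta<1$, under every measure. Bounds of this form are preserved by products of two bounded classes. Chaining and the bounded differences inequality give the claims (see van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). ∎

## 3 Multicalibration from Empirical Loss Minimization

We use two results of Błasiok et al. (2024, Theorems 1.2 and 3.5). They hold for every distribution, every $\alpha>0$ and every $\varepsilon\in(0,1)$.

- Outside a set of at most $(k+2)/\alpha$ sizes $n$, every $f\in\mathsf{NN}_n$ whose loss is within $\varepsilon$ of optimal has $\mathrm{MCE}_k(f)\le\sqrt{\alpha+\varepsilon}$.
- The same bound holds if $n$ and $f\in\mathsf{NN}_n$ minimize $L(f)+\alpha n/(k+2)$ to within $\varepsilon$.

*Proof of Theorem 1.3.* Apply these results to the empirical distribution with $\varepsilon=\gamma_*^2$. Take $\alpha=10(k+2)/n_0$ for the first claim and $\alpha=(k+2)/n_0$ for the second. In both cases the empirical multicalibration error is $O(\gamma_*)$. In the second case, comparison with the zero network shows that $n\le2n_0$.

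The assumption $m\le d^4/k$ says that $k/\gamma_*^2\le d$, so $n_0\le d$. By Lemma 2.3, passing to the population adds $O(\sqrt{n_0^2d/m})=O(\gamma_*)$. ∎

The other two rows of the table follow from known algorithms by routine arguments.

**Proposition 3.1.** *Let $d\ge k$ and $\gamma\in(0,1/2)$. For every distribution, one can find with probability at least $0.99$:*

1. *a network of size $O(k/\gamma^2)$ with $\mathrm{MCE}_k\le\gamma$, from $O((k^2d+\log(1/\gamma))/\gamma^4)$ examples;*
2. *a deterministic predictor with $\mathrm{MCE}_k\le\gamma$, from $\widetilde O(k^2d/\gamma^2)$ examples.*

*Proof.* For (1), start from $f=0$. In each round, use a fresh sample and Lemma 2.3 to estimate the correlations of all auditors to within $\gamma/8$. Stop if all estimates are at most $\gamma/2$ in absolute value. Otherwise pick a violating auditor $c$, and replace $f$ by $\mathrm{clip}(f\pm(\gamma/4)c(x,f))$ with the sign of its estimate.

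An update adds $k+2$ nodes. It lowers $L$ by at least $2(\gamma/4)(3\gamma/8)-\gamma^2/16=\gamma^2/8$. So there are $O(1/\gamma^2)$ rounds, and a union bound over them proves (1).

For (2), we use the following theorem of Noarov and Roth (2026). For a finite family $\mathcal A$ of tests $a(x,v)\in[-1,1]$, $\widetilde O(\log|\mathcal A|/\gamma^2)$ examples suffice to find a deterministic $h$ with $|\mathbb E[a(x,h(x))(y-h(x))]|\le\gamma$ for all $a\in\mathcal A$. Their domain is a subset of $[0,1]^d$, which we can arrange by a change of coordinates.

Let $V=k^2d$ and $G=\gamma\mathbb Z\cap[0,1]$, and draw $s=\widetilde O(V/\gamma)$ points $x_i$. Call two auditors equivalent if they give the same values $\lfloor c(x_i,v)/\gamma\rfloor$ for all $i$ and all $v\in G$. By Sauer's lemma there are $(s/\gamma)^{O(V)}$ equivalence classes.

The function $|c-c'|$ is a network with $O(k)$ nodes. So the same count shows that the sets
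$$\{x:\max_{v\in G}|c(x,v)-c'(x,v)|>\gamma\}$$
have VC dimension $O(V\log(1/\gamma))$. For equivalent $c,c'$, this set contains no $x_i$. By the $\epsilon$-net theorem, with high probability all such sets have mass at most $\gamma$. Then $\mathbb E\max_{v\in G}|c-c'|\le3\gamma$ for all equivalent pairs.

Apply the theorem, on fresh examples, to the tests $c(x,\gamma\lfloor v/\gamma\rfloor)$ with one $c$ from each class. Round its output down to $G$. The resulting error is at most $\gamma+\gamma+3\gamma$, and rescaling $\gamma$ proves (2). ∎

## 4 A Lower Bound

### 4.1 The Distribution

Let $J\ge40$ be an absolute constant, fixed in Lemma 4.7. We choose $C_0$ large in terms of $J$, and we choose $c_0$ last. Set
$$B=\Big\lfloor\frac{k}{30\gamma_*^2}\Big\rfloor,\qquad D=3B,\qquad P=J\Big\lfloor\frac d{2J}\Big\rfloor,\qquad N=PB^2,\qquad \sigma=\sqrt{\frac{100N}{m}}.$$
The hypothesis on $m$ gives $C_0^{1/3}k\le k/\gamma_*^2\le d$. For large $C_0$, we therefore have $k\le D\le d/10$ and $d/4\le P\le d/2$. Moreover $\sigma\le1$, the number $N$ is as large as we like in terms of $J$, and
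$$\sqrt{k/D}=\Theta(\gamma_*),\qquad\sqrt{D^2d/m}=\Theta(\gamma_*),\qquad\sigma=\Theta(\gamma_*).\tag{1}$$

An input $x$ has three blocks of coordinates:

- *signal coordinates* $(z,a,b)\in\mathbb R^D\times\mathbb R\times\mathbb R$;
- *address coordinates* $u=(u^1,u^2,u^3)\in\mathbb R^P\times\mathbb R^B\times\mathbb R^B$;
- five *indicator coordinates*.

These number at most $d$, and any remaining coordinates are zero.

The distribution is a mixture of five regions $\mathsf G,\mathsf S_1,\mathsf S_2,\mathsf S_3,\mathsf T$. The indicator coordinates record the region, so Lemma 2.2 applies to each of them. Region $\mathsf S_1$ has mass $0.96$, and the others have mass $0.01$ each.

Outside $\mathsf T$, the address is zero and the label is deterministic:
$$y=\mathbf 1[\,b<S(z)\text{ and }a<0\,],\qquad\text{where }S(z)=\sum_{j=1}^D\mathsf{ReLU}(z_j).\tag{2}$$

**The Gaussian region $\mathsf G$.** Let $\mu=\sqrt{2/\pi}$. Draw $z\sim N(0,I_D)$, and independently draw $\tau$ uniformly from $[\mu D-10\sqrt D,\ \mu D+10\sqrt D]$. Set $a=-1$ and $b=(\tau+\sum_jz_j)/2$. Then $y=\mathbf 1[\tau<\|z\|_1]$.

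**The slabs $\mathsf S_1,\mathsf S_2,\mathsf S_3$.** Partition $\{1,\dots,D\}$ into $I_1$ and $I_2$ with $|I_2|=k-2$. Let $\Lambda=80D(D+1)$, and let $t$ be uniform on $[-1,1]$. All the random choices below are independent.

- In $\mathsf S_i$ for $i\in\{1,2\}$, each $z_j$ with $j\in I_i$ is uniform on $[-\Lambda,\Lambda]$. The other $z_j$, and $a$, are uniform on $[-\Lambda,0]$. We set $b=S(z)+t$.
- In $\mathsf S_3$, all the $z_j$, and $b$, are uniform on $[-\Lambda,0]$. We set $a=t$.

In each slab, $y=\mathbf 1[t<0]$ almost surely.

**The table $\mathsf T$.** Set $z=0$, $a=0$ and $b=-1$. Draw $(i,j,l)$ uniformly from $[P]\times[B]\times[B]$, and let $u^1,u^2,u^3$ be the corresponding standard basis vectors. The *group* of this point is $i\bmod J$. Its label is $1$ with probability
$$p(x)=\frac12+\frac{\sigma}{J^2}\,(i\bmod J).$$
The table has $N$ points in $J$ groups of equal size. On these points, $p$ is an affine function of $u^1$.

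### 4.2 Networks That Miss Many Directions

For $w\in\mathbb R^r$, define
$$\psi_r(w)=\mathrm{clip}\Big(\frac12+\frac{\|w\|_1-\mu r}{20\sqrt r}\Big).$$
In region $\mathsf G$ we have $\mathbb E[y\mid z]=\psi_D(z)$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Let $U\in\mathbb R^{r\times D}$ have orthonormal rows, and let $z\sim N(0,I_D)$. Then $\mathrm{Cov}(\psi_r(Uz),\psi_D(z))\ge\frac1{2400}\sqrt{r/D}$.*

**Lemma 4.2.** *Every predictor $h$ of rank at most $D-k+3$ has $\mathrm{MCE}_k(h)=\Omega(\sqrt{k/D})$.*

*Proof.* Let $r=k-3\ge k/4$, and suppose that $h$ depends only on $Wx$, where $W$ has $D-r$ rows. In region $\mathsf G$ we can write $x=x_0+\tau x_1+Tz$ for fixed vectors $x_0,x_1$ and a fixed linear map $T$. Choose $r$ orthonormal vectors in the kernel of $WT$ as the rows of $U$.

Within $\mathsf G$, the value $h(x)$ is a function of $\tau$ and $z-U^\top Uz$. It is therefore independent of $\varphi=\psi_r(Uz)$. With all expectations conditioned on $\mathsf G$, we get
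$$\mathbb E[\varphi\,(y-h)]-\mathbb E[\varphi]\,\mathbb E[y-h]=\mathrm{Cov}(\varphi,y)\ge\tfrac1{2400}\sqrt{r/D}.$$
Since $|w|=2\,\mathsf{ReLU}(w)-w$, the norm $\|Uz\|_1$ is affine in the input and $r$ nodes. Lemma 2.2 thus applies both to $\varphi$ and to the constant $1$. It bounds the left side by $200\,\mathrm{MCE}_k(h)$. ∎

### 4.3 Networks That Miss One Direction

We say that $h$ is *invariant along $v$* if $h(x+sv)=h(x)$ for all $x\in\mathbb R^d$ and $s\in\mathbb R$.

**Lemma 4.3.** *Let $v\ne0$ be supported on the signal coordinates. There is an $i\in\{1,2,3\}$ such that every predictor $h$ invariant along $v$ satisfies $\mathbb E[(y-h(x))^2\mid\mathsf S_i]\ge1/10$.*

*Proof.* Write $v=(v_1,\dots,v_D,v_a,v_b)$, and scale it so that $\|v\|_\infty=1$. We parametrize a slab by $(\omega,t)$, where $\omega=(z,a)$ in $\mathsf S_1,\mathsf S_2$ and $\omega=(z,b)$ in $\mathsf S_3$. In each case $(\omega,t)$ is uniform on a box. Moving along $v$ changes $t$ at the rate
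$$\eta=v_b-\sum_{j:\,z_j>0}v_j\quad\text{in }\mathsf S_1,\mathsf S_2,\qquad\qquad\eta=v_a\quad\text{in }\mathsf S_3.$$

We first find a slab in which $|\eta|\ge1/(4D)$ with probability at least $1/2$.

- If some $|v_j|\ge1/(2D)$, take the slab $\mathsf S_i$ with $j\in I_i$. Flipping the sign of $z_j$ changes $\eta$ by $\pm v_j$, so at least one of the two signs gives $|\eta|\ge1/(4D)$.
- Otherwise, if $|v_b|=1$, then $|\eta|\ge1/2$ throughout $\mathsf S_2$.
- In the remaining case $|v_a|=1$, and we take $\mathsf S_3$.

Condition on this slab. Let $\Gamma$ be the event that $t<0$, that $|\eta|\ge1/(4D)$, and that every coordinate of $\omega$ is at distance more than $4D$ from $\{-\Lambda,0,\Lambda\}$. Then
$$\Pr[\Gamma]\ge\frac12\Big(\frac12-\frac{8D(D+1)}{\Lambda}\Big)=\frac15.$$

On $\Gamma$, consider the map $x\mapsto x+v/\eta$. It moves each coordinate by at most $4D$. So it keeps $\omega$ inside its box, preserves the signs of $\omega$, and increases $t$ by exactly $1$. For each sign pattern of $\omega$, it is a translation of $(\omega,t)$. Hence it is injective and preserves measure.

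The map pairs points of label $1$ with points of label $0$ that have the same value of $h$. Since $(1-h)^2+h^2\ge1/2$, the loss is at least $\Pr[\Gamma]/2\ge1/10$. ∎

### 4.4 Memorization without Additional Nodes

**Lemma 4.4** (Bit extraction). *For any signs $\chi(x)\in\{\pm1\}$ on the table points, there is a network with $D$ nodes that reads only $u$, and an affine function $\Phi$ of its nodes, such that $\chi(x)\Phi(x)\in[1/3,1]$ at every table point.*

*Proof.* Fix $(i,j)$. Set $t_{B+1}=0$, and define $t_l=\chi(i,j,l)(t_{l+1}+2)/3$ for $l=B,\dots,1$. By induction,
$$\chi(i,j,l)\,t_l\in[1/3,1]\qquad\text{and}\qquad t_{l+1}=3|t_l|-2.$$
Let $w_{ij}=t_1$. The network has three stages of $B$ nodes each. On the address $(i,j,l)$ they work as follows.

1. The nodes $\mathsf{ReLU}(\sum_{i'}w_{i'j'}u^1_{i'}-1+2u^2_{j'})$, for $j'\in[B]$, vanish unless $j'=j$. Their sum is $t_1+1$.
2. The nodes $\mathsf{ReLU}(t_{l'})$, for $l'\in[B]$, are computed in order. This is possible because $t_{l'+1}=6\,\mathsf{ReLU}(t_{l'})-3t_{l'}-2$ is affine in the nodes computed so far.
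3. The nodes $\mathsf{ReLU}(t_{l'}-1+2u^3_{l'})$, for $l'\in[B]$, vanish unless $l'=l$. Their sum is $t_l+1$.

Let $\Phi$ be the last sum minus $1$. ∎

We now run this network inside the $D$ nodes that compute $S(z)$.

**Lemma 4.5** (Two networks on the same nodes). *For almost every sample and every $\Phi$ as in Lemma 4.4, some $f^\circ\in\mathsf{NN}_{D+3}$ has both of the following properties:*

- *$f^\circ(x)=y$ at every example outside $\mathsf T$;*
- *$f^\circ(x)=\frac12+\frac\sigma{30}\Phi(x)$ at every table point.*

*Proof.* Write the nodes from Lemma 4.4 as $\phi_i=\mathsf{ReLU}(\ell_i(u)+\sum_{j<i}\beta_{ij}\phi_j)$ with $\ell_i$ affine, and write $\Phi=\lambda_0+\sum_i\lambda_i\phi_i$. For $\delta>0$, define new nodes
$$H_i=\mathsf{ReLU}\Big(z_i+\delta^i\ell_i(u)+\sum_{j<i}\delta^{i-j}\beta_{ij}H_j\Big),\qquad i=1,\dots,D,$$
and two affine functions of them,
$$\widetilde S=\sum_iH_i,\qquad\widetilde\Phi=\lambda_0+\sum_i\lambda_i\delta^{-i}H_i.$$

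On the table we have $z=0$. By induction and the positive homogeneity of the ReLU, $H_i=\delta^i\phi_i$ there. So $\widetilde\Phi=\Phi$ on the table, for every $\delta$.

At any fixed input, $H_i\to\mathsf{ReLU}(z_i)$ as $\delta\to0$. Almost surely, every example outside $\mathsf T$ has $a\ne0$ and $b\ne S(z)$. Fix $\delta$ so small that $b-\widetilde S$ has the same sign as $b-S(z)$ at all of these finitely many examples. Define
$$f^\circ=\mathsf{ReLU}\Big(1-\mathsf{ReLU}\big(M(b-\widetilde S)\big)-\mathsf{ReLU}\big(Ma+\tfrac12-\tfrac\sigma{30}\widetilde\Phi\big)\Big).$$
This network has $D+3$ nodes and takes values in $[0,1]$ everywhere.

On the table, $a=0$ and $b-\widetilde S<0$, so $f^\circ=\frac12+\frac\sigma{30}\Phi$ for every $M>0$. Now consider an example outside the table, and let $M$ be large. If $y=1$, then by (2) both inner ReLUs vanish. If $y=0$, then one of them is at least $1$. So one sufficiently large $M$ gives $f^\circ=y$ at all such examples. ∎

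### 4.5 Fitting the Noise Violates Multicalibration

Lemma 4.5 supplies only one competitor. A minimizer may look very different, and it may be recalibrated afterwards. We therefore show that *any* predictor with a comparable training loss on the table fails.

For a table point $x$, let $m_x$ be the number of examples at $x$, and let $Y_x$ be the sum of $y-\frac12$ over these examples. Note that $\mathbb E\,m_x=\sigma^{-2}$. For a predictor $f$, we use the normalized quantities
$$\xi_x=\sigma Y_x,\qquad\nu_x=\sigma^2m_x,\qquad g_x=\frac{f(x)-1/2}{\sigma}.$$
Let $\operatorname{avg}$ denote the average over the $N$ table points. Expanding the square shows that the table contributes
$$\frac{1}{4m}\sum_xm_x\;-\;\frac{\sigma^2}{100}\operatorname{avg}(2g\xi-\nu g^2)\tag{3}$$
to $\widehat L(f)$.

Let $\bar\xi_j$ be the average of $\xi_x$ over group $j$. When $m_x=0$, we read $|\xi_x|^3/\nu_x^2$ as $0$.

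**Lemma 4.6.** *There is an absolute constant $C_1$, independent of $J$, such that the following holds. If $N$ is large enough in terms of $J$, then with probability at least $0.995$,*
$$\operatorname{avg}|\xi|\ge\frac15,\quad\operatorname{avg}\nu\le2,\quad\operatorname{avg}\xi^2\le C_1,\quad\operatorname{avg}\frac{|\xi|^3}{\nu^2}\le C_1,\quad\frac1J\sum_j|\bar\xi_j|\le\frac{C_1}J.\tag{4}$$

*Proof.* We have $0\le p(x)-\frac12\le\sigma/J$. Couple each table label with a fair coin that differs from it with probability at most $\sigma/J$. Let $\xi_x'$ be the statistic computed from the fair coins. Then $\mathbb E|\xi_x-\xi_x'|\le1/J$.

The variable $\xi_x'$ is a sum of $m$ independent symmetric terms, and
$$\mathbb E\,\xi_x'^2=\tfrac14,\qquad\mathbb E\,\xi_x'^4\le\tfrac{\sigma^2+3}{16}\le\tfrac14.$$
By Hölder's inequality, $\mathbb E|\xi_x'|\ge(1/4)^{3/2}/(1/4)^{1/2}=1/4$. Hence $\mathbb E\operatorname{avg}|\xi|\ge1/4-1/40$.

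Replacing one example changes $\sum_x|Y_x|$ by at most $1$. By the Efron–Stein inequality, $\operatorname{avg}|\xi|$ has variance at most $\sigma^2m/(2N^2)=50/N$. Also, $\operatorname{avg}\nu$ has mean $1$ and variance at most $100/m$. For large $N$, Chebyshev's inequality gives the first two bounds with probability at least $0.999$.

The other three bounds follow from Markov's inequality, once we bound the expectations.

- We have $\mathbb E\,\xi_x^2\le1/4+1/J^2$.
- Given $m_x$, the variable $Y_x$ is a sum of $m_x$ independent bounded terms, each with mean in $[0,\sigma]$. So $\mathbb E[|Y_x|^3\mid m_x]=O(m_x^{3/2}+\sigma^3m_x^3)$. As $m_x$ is binomial, $\mathbb E[1/(m_x+1)]\le\sigma^2$, and thus $\mathbb E[m_x^{-1/2};\,m_x\ge1]\le\sqrt2\,\sigma$. Therefore
$$\mathbb E\frac{|\xi_x|^3}{\nu_x^2}=\sigma^{-1}\cdot O\big(\sigma+\sigma^3\,\mathbb E\,m_x\big)=O(1).$$
- The variable $\bar\xi_j$ has mean in $[0,1/J]$ and variance at most $J/(4N)$. So $\mathbb E|\bar\xi_j|\le2/J$ when $N\ge J^3$. ∎

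**Lemma 4.7.** *For a suitable absolute constant $J$, the following holds whenever (4) does. Suppose that a predictor $f$ satisfies*
$$\operatorname{avg}(\theta g\xi-\nu g^2)\ge10^{-3}\qquad\text{for some }\theta\in\{2,4\}.$$
*Then $\mathrm{MCE}_k(\kappa\circ f)\ge\sigma/(400J^3)$ for every nondecreasing $\kappa:[0,1]\to[0,1]$.*

The case $\theta=4$ is used only in Appendix B. The idea of the proof is that a monotone map can repair $f$ only if $f$ nearly sorts the groups. Such an $f$ is nearly constant within most groups, and so it cannot fit the noise.

*Proof.* Let $h=\kappa\circ f$. Call a table point *misplaced* if $|h(x)-p(x)|\ge\sigma/(2J^2)$. Applying Lemma 2.2 on $\mathsf T$ with $A(x,v)=\pm(v-p(x))$ gives
$$2\,\mathrm{MCE}_k(h)\ge0.01\operatorname{avg}|h-p|.$$
It therefore suffices to show that more than a $1/J$ fraction of the points are misplaced. Suppose that this fails.

*Truncation.* For $K>0$, let $\tilde g_x$ be the projection of $g_x$ onto $[-K,K]$. We claim that at every table point
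$$\theta g\xi-\nu g^2\le\theta\tilde g\xi+\frac{16|\xi|^3}{K\nu^2}.\tag{5}$$
If $|g|\le K$ or $g\xi\le0$, then $g\xi\le\tilde g\xi$ and (5) follows. Otherwise $\tilde g\xi>0$, and the left side is positive only if $K<|g|<4|\xi|/\nu$. In that case it is at most $4\xi^2/\nu\le16|\xi|^3/(K\nu^2)$.

*Sorting.* Let $x,x'$ be points that are not misplaced, with $x$ in a lower group than $x'$. The values of $p$ are spaced by $\sigma/J^2$, so $h(x)<h(x')$. Since $\kappa$ is nondecreasing, $f(x)<f(x')$, and so $\tilde g_x\le\tilde g_{x'}$.

Thus, ignoring misplaced points, the values of $\tilde g$ on the $J$ groups lie in subintervals of $[-K,K]$ of total length at most $2K$. Pick a point of each interval, or $0$ if the whole group is misplaced. This defines a function $\bar g$ that is constant on groups, with $|\bar g|\le K$ and
$$\operatorname{avg}(\tilde g-\bar g)^2\le\frac{(2K)^2}J+\frac{(2K)^2}J.$$
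The first term accounts for the intervals, and the second for the misplaced points.

*Conclusion.* By (4), (5) and the Cauchy–Schwarz inequality,
$$\operatorname{avg}(\theta g\xi-\nu g^2)\le4\,\big|\operatorname{avg}\bar g\xi\big|+4\,\big|\operatorname{avg}(\tilde g-\bar g)\xi\big|+\frac{16C_1}K\le\frac{4KC_1}J+4K\sqrt{\frac{8C_1}J}+\frac{16C_1}K.$$
Choose $K$ large in terms of $C_1$, and then $J$ large in terms of $K$. The right side is then below $10^{-3}$, a contradiction. ∎

### 4.6 Proof of Theorem 1.2

For large $C_0$, the following hold together with probability at least $0.99$:

- the bounds (4) and the conclusion of Lemma 4.5;
- at most $5\%$ of the examples lie outside $\mathsf S_1$;
- $|L(f)-\widehat L(f)|\le0.01$ for all $f\in\mathsf{NN}_{D+2}$.

The last item follows from Lemma 2.3, (1) and $\gamma_*\le C_0^{-1/6}$. Fix such a sample.

By (1), we can choose $c_0$ so that $\varepsilon=c_0\gamma_*^2\le10^{-5}\sigma^2$. Let $f$ be an $\varepsilon$-minimizer of size $n$, and let $h=\kappa\circ f$.

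**Case 1: $n\le D-k+3$.** By Lemma 2.1, $h$ has rank at most $D-k+3$. Lemma 4.2 and (1) give $\mathrm{MCE}_k(h)=\Omega(\gamma_*)$.

**Case 2: $D-k+4\le n\le D+2$.** The network
$$\mathrm{clip}\Big(M\Big(\sum_{j\in I_1}\mathsf{ReLU}(z_j)-b\Big)\Big)$$
has $|I_1|+2=D-k+4$ nodes. For large $M$, it fits every example in $\mathsf S_1$ exactly. Hence $\widehat L(f)\le0.05+\varepsilon$, and $L(f)\le0.07$.

By Lemma 2.1, $f$ has rank at most $D+1$. There are $D+2$ signal coordinates, so $f$ and $h$ are invariant along some nonzero $v$ supported on them. Let $i$ be the index given by Lemma 4.3. If $i=1$, then $L(f)\ge0.096$, which is impossible. So $i\in\{2,3\}$.

On $\mathsf S_2$ we have $t=b-\sum_{j\in I_2}\mathsf{ReLU}(z_j)$, which uses $k-2$ nodes. On $\mathsf S_3$ we have $t=a$. In either case, Lemma 2.2 with $A=\pm t$ gives
$$2\,\mathrm{MCE}_k(h)\ge0.01\,\mathbb E\big[|y-h|\;\big|\;\mathsf S_i\big]\ge0.01\,\mathbb E\big[(y-h)^2\;\big|\;\mathsf S_i\big]\ge10^{-3}.$$

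**Case 3: $n\ge D+3$.** Apply Lemmas 4.4 and 4.5 with $\chi(x)=\operatorname{sign}(\xi_x)$, breaking ties arbitrarily. The network $f^\circ$ belongs to $\mathsf{NN}_n$ and has zero training loss outside the table. On the table, its normalized values are $g^\circ=\Phi/30$. By (4),
$$\operatorname{avg}\big(2g^\circ\xi-\nu(g^\circ)^2\big)\ge\frac2{30}\cdot\frac13\cdot\frac15-\frac2{900}=\frac1{450}.$$
We have $\widehat L(f)\le\widehat L(f^\circ)+\varepsilon$, and the loss of $f$ outside the table is nonnegative. So (3) gives
$$\operatorname{avg}(2g\xi-\nu g^2)\ge\frac1{450}-\frac{100\varepsilon}{\sigma^2}\ge10^{-3}.$$
By Lemma 4.7 and (1), $\mathrm{MCE}_k(h)=\Omega(\gamma_*)$.

The three cases cover every $n$. Decreasing $c_0$ if necessary completes the proof. ∎

**Remark 4.8.** The failure in Case 3 is purely statistical. In the formula for $f^\circ$, replace $\widetilde S$ by $S$ and $\frac\sigma{30}\widetilde\Phi$ by $p(x)-\frac12$. As $M\to\infty$, this network converges to $\mathbb E[y\mid x]$ in $L_2$. So at every size $n\ge D+3$, a network within $\varepsilon$ of the optimal *population* loss has multicalibration error at most $\sqrt\varepsilon$.

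## 5 Discussion

With unlimited data, tuning the size of a network can take the place of auditing it. Our results show that with finite data this substitution costs a factor of $\gamma^{-4}$ in sample size in the worst case, up to logarithms.

The lower bound has limitations. As usual for minimax bounds, the distribution depends on $m$. The proof also uses the full class of Błasiok et al. (2024), including skip connections and unbounded weights. It does not cover penalties on the weights, early stopping, or one-pass stochastic gradient descent, since these need not return approximate empirical minimizers.

**Future work.** Our bounds match for $C_0k^2d\le m\le d^4/k$. For larger $m$, the proof of Theorem 1.3 with $n_0\approx(km)^{1/4}$ gives error $O((k^3/m)^{1/8})$. We do not know whether this is tight. Networks in that range have more nodes than input coordinates, so the rank argument no longer applies.

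**Risks.** Theorem 1.2 is a worst-case statement, and it does not say that trained networks are typically far from multicalibrated. It does show that low training loss, a well-chosen size and monotone recalibration can all be in place while a small auditor still finds a violation. This can happen at sample sizes where a method that audits would have succeeded.

## A Correlation between Clipped Norms

*Proof of Lemma 4.1.* Let $z''$ be an independent copy of $z$, and let $z'=\rho z+\sqrt{1-\rho^2}\,z''$. For Lipschitz functions $F$ and $G$, the Gaussian covariance identity (see Bobkov et al., 2001) states that
$$\mathrm{Cov}(F(z),G(z))=\int_0^1\mathbb E\,\langle\nabla F(z),\nabla G(z')\rangle\,d\rho.$$
Take $F(z)=\psi_r(Uz)$ and $G=\psi_D$. Let $\mathcal E$ be the event that neither clipping is active, that is,
$$\big|\|Uz\|_1-\mu r\big|<10\sqrt r\qquad\text{and}\qquad\big|\|z'\|_1-\mu D\big|<10\sqrt D.$$
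By Chebyshev's inequality, $\Pr[\mathcal E^c]\le0.02$. Almost surely,
$$\langle\nabla F(z),\nabla G(z')\rangle=\frac{\mathbf 1_{\mathcal E}\,Q}{400\sqrt{rD}},\qquad\text{where }Q=\langle\operatorname{sign}(Uz),\,U\operatorname{sign}(z')\rangle.$$

The standard Gaussians $(Uz)_j$ and $z_i'$ have correlation $\rho U_{ji}$. By Sheppard's formula,
$$\mathbb E\,Q=\frac2\pi\sum_{j,i}U_{ji}\arcsin(\rho U_{ji})\ge\frac{2\rho}\pi\sum_{j,i}U_{ji}^2=\frac{2\rho r}\pi.$$
Also, $\mathbb E\,Q^2\le r\,\mathbb E\|U\operatorname{sign}(z')\|_2^2=r^2$. The Cauchy–Schwarz inequality now gives $\mathbb E[\mathbf 1_{\mathcal E}Q]\ge2\rho r/\pi-\sqrt{0.02}\,r$. Integrating over $\rho$,
$$\mathrm{Cov}(F(z),G(z))\ge\frac{1/\pi-\sqrt{0.02}}{400}\sqrt{\frac rD}\ge\frac1{2400}\sqrt{\frac rD}.\qquad∎$$

## B Extension to the Cross-Entropy Loss

Let $\widetilde{\mathsf{NN}}_n$ be the class of real-valued $n$-node networks whose output node may omit the ReLU. A network $q$ in this class predicts $f=1/(1+e^{-q})$. Its cross-entropy loss on an example is $\ln(1+e^q)-yq$.

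**Theorem B.1.** *Theorem 1.2 remains true for the predictors $f=1/(1+e^{-q})$, where $n\ge1$ and $q$ minimizes the empirical cross-entropy loss over $\widetilde{\mathsf{NN}}_n$ to within $c_0\gamma_*^2$.*

*Proof.* We use the same distribution and follow Section 4.6. Composing with an increasing function does not increase the pseudodimension. So we may assume that $|L(f)-\widehat L(f)|\le0.01$ for all $q\in\widetilde{\mathsf{NN}}_{D+1}$, where $L$ and $\widehat L$ still denote squared losses.

**Case 1: $n\le D-k+3$.** This case is unchanged.

**Case 2: $D-k+4\le n\le D+1$.** Let $e_1$ be the indicator coordinate of $\mathsf S_1$. The network
$$M\Big(\sum_{j\in I_1}\mathsf{ReLU}\big(z_j-M'(1-e_1)\big)-\mathsf{ReLU}\big(b+1-M'(1-e_1)\big)+e_1\Big)$$
has $D-k+4$ nodes. On $\mathsf S_1$ we have $b\ge-1$, so it equals $M(S(z)-b)$. For large $M'$, it vanishes at all other examples. For large $M$, its empirical cross-entropy loss is therefore at most $0.05$.

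The squared loss is pointwise at most the cross-entropy loss, so $\widehat L(f)\le0.05+\varepsilon$. The rank of $f$ is at most $n\le D+1$. The rest of Case 2 applies as before.

**Case 3: $n\ge D+2$.** Take $\widetilde S$ and $\widetilde\Phi$ from Lemma 4.5 with $\chi=\operatorname{sign}(\xi)$, and define
$$q^\circ=-Ma-M\,\mathsf{ReLU}(b-a-\widetilde S)+\tfrac{2\sigma}{15}\widetilde\Phi=M\min(-a,\widetilde S-b)+\tfrac{2\sigma}{15}\widetilde\Phi.$$
This network has $D+2$ nodes. Its training loss outside the table tends to $0$ as $M\to\infty$. On the table it equals $2\sigma\Phi/15$.

Define the *gain* at a table point $x$ to be $m_x\ln2$ minus the total loss of the examples at $x$. For a logit $q$, the gain is
$$Y_xq-m_x\ln\cosh(q/2)\ \ge\ Y_xq-m_xq^2/8.$$
By (4), the average gain of $q^\circ$ is at least $\frac2{225}-\frac1{225}=\frac1{225}$. The average gain of an $\varepsilon$-minimizer is therefore at least $\frac1{225}-100\varepsilon/\sigma^2\ge10^{-3}$.

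On the other hand, one example contributes $\ln(1+w)$ to the gain, where $w=4(y-\frac12)(f-\frac12)\in(-1,1)$. On this interval $\ln(1+w)\le w-w^2/4$. So the gain at $x$ is at most $4g_x\xi_x-\nu_xg_x^2$, and Lemma 4.7 with $\theta=4$ completes the proof. ∎
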